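# Multilevel $l_0$ Least Squares: Time and Communication Independent of the Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the cost of $l_0$ constrained least squares under the sparse Riesz condition. Known iteration bounds grow either linearly in the sparsity $s$ or logarithmically in the dynamic range $R$ of the coefficients. We introduce a multilevel support detection and root finding algorithm, named MSDAR, which avoids both dependences. For every $N\times p$ design satisfying the condition, it recovers every sparse vector exactly in $\tilde O(Np+s^{\omega})$ arithmetic operations, where $\omega$ is a matrix multiplication exponent. This is the cost of reading the data and solving one $s\times s$ linear system. With noise, the same cost gives the rate $\sigma\sqrt{s\log p/N}$. An extended version for distributed data uses only $\tilde O(\sqrt s)$ gradient vectors, whatever the value of $R$. We prove that order $\sqrt s$ gradients are necessary, even with unlimited computation.

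## 1. Introduction

Sparse linear models are commonly fitted by the LASSO (Tibshirani, 1996) or by algorithms that attack the $l_0$ problem directly. The second group includes iterative hard thresholding (Blumensath and Davies, 2009), hard thresholding pursuit (Foucart, 2011) and the SDAR algorithm (Huang et al., 2018). SDAR alternates between detecting a support from the gradient and solving least squares on that support.

For data stored on several machines, Wang et al. (2017) and Jordan et al. (2019) developed methods that exchange one gradient per iteration. Gong and Yang (2025) combined these two lines of work in the CESDAR algorithm. They also proposed ECESDAR, which detects the support from the master's data alone. In their experiments it is generally faster but less accurate.

The cost of these methods depends on the size of the signal. Let $R$ be the ratio of the largest to the smallest nonzero coefficient in absolute value. The iteration bounds stated for SDAR and CESDAR are of order $\log(\sqrt sR)$ under the sparse Riesz condition and $\log R$ under mutual coherence. Logarithms of the initial error over the target accuracy also appear in stochastic thresholding (Nguyen et al., 2017) and in the nearly linear time algorithms of Kelner et al. (2023) and Chen et al. (2026).

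Bounds free of $R$ are known, but they are linear in $s$. CoSaMP (Needell and Tropp, 2009), orthogonal matching pursuit (Zhang, 2011) and hard thresholding pursuit (Bouchot et al., 2016) finish in $O(s)$ iterations. Their gradients cost $O(Nps)$ operations, or $\tilde O(Np+ps^2)$ if the data are first compressed by a random sketch. We know of no better bound free of $R$ for general designs of this class.

In this paper, we obtain two results.

1. **Time.** For every $R$, $\tilde O(Np+s^\omega)$ operations suffice. This is nearly linear in the input size when $p\ge s^{1.38}$. The exponent $\omega$ cannot be lowered without a faster method for general linear systems.
2. **Communication.** For every $R$, $\tilde O(\sqrt s)$ gradients suffice. When $p$ is large, $\Omega(\sqrt s)$ are necessary for any method that sees the unselected columns only through gradients.

The starting point is the idea behind ECESDAR. A signal causes many iterations only if few of its coefficients dominate the residual at any one time. If $k$ coefficients dominate, about $k$ compressed rows are enough to detect them. We therefore detect on small data sets often and on large data sets rarely.

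Several tools are borrowed. Grouping coefficients by magnitude is central to Needell and Tropp (2009) and Zhang (2011). Thresholding with an enlarged sparsity level follows Jain et al. (2014). Fast sketches and their use in regression are due to Ailon and Chazelle (2009) and Sarlós (2006). The recursion has the shape of a multigrid W-cycle, and its delayed elimination resembles the online inversion of Storjohann and Yang (2015). The lower bound uses geometrically scaled layers, as in Do Ba et al. (2010), and Gaussian rotation invariance, as in Simchowitz et al. (2018).

Section 2 describes MSDAR, and Section 3 states its guarantees. Section 4 treats communication, Section 5 treats unknown sparsity, and Section 6 concludes. The proofs are in Appendix A.

## 2. MSDAR algorithm

We begin with notation. We write $\|b\|$ for the Euclidean norm and $\|b\|_0$ for the number of nonzero entries. The $r$-th largest magnitude of $b\in\mathbb R^p$ is $|b|_{(r)}$, with $|b|_{(p+1)}=0$. The map $H_T$ keeps the $T$ entries of largest magnitude and sets the others to zero. For an index set $A$, the matrix $X_A$ consists of the columns $x_j$, $j\in A$, and $Q_A$ is the projector onto the orthogonal complement of their span. The letters $c,C$ denote positive absolute constants.

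The model is
$$
y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{N\times p},\quad \|\beta^*\|_0\le s, \tag{1}
$$
with $N,p\ge2$ and $1\le s\le p$. The computational problem is
$$
\min_\beta \|y-X\beta\|\quad\text{subject to}\quad\|\beta\|_0\le s. \tag{2}
$$
Each real addition, subtraction, multiplication, division, comparison and random bit counts as one operation. We fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The value $2.372$ is admissible (Alman et al., 2025).

The algorithm is given the bounds $c_-,c_+$ of Assumption 1 below, and it first divides $X$ and $y$ by the constant $\sqrt{Nc_+}$. The algorithms and their analysis are written for the rescaled data. Let $\kappa=c_+/c_-$. The notation $\tilde O$ hides a factor $(\kappa\log(Np))^{C}$. Let $\bar s$ be the smallest power of two with $\bar s\ge s$, and set
$$
\begin{gathered}
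\ell=1+\log_2\bar s,\qquad \nu=\lceil17\kappa^2\rceil,\qquad \zeta=(40\kappa)^{-2}\ell^{-3},\\
\theta=(10\kappa Np)^{-6},\qquad t_0=\lceil2\kappa\log(2\sqrt\kappa/\theta)\rceil .
\end{gathered}
$$

Rows are compressed by the following known construction.

**Lemma 1.** *Let $m,D\ge1$ and $0<\zeta,\eta<1/2$. There is a random matrix $\Psi$ with $m$ columns and at most $\min\{m,\ C\zeta^{-2}D\log^5(2m/\eta)\}$ rows, which can be applied to a vector in $O(m\log 2m)$ operations and has the following property. Fix at most $e^D$ subspaces of $\mathbb R^m$, each of dimension at most $D$. With probability at least $1-\eta$,*
$$
|\langle\Psi u,\Psi v\rangle-\langle u,v\rangle|\le\zeta\|u\|\|v\| \tag{3}
$$
*whenever $u$ and $v$ lie in one common subspace of the family.*

The algorithm works with **states** $\mathcal S=(A,U,F)$. Here $A$ is the set of variables already eliminated, $U\in\mathbb R^{m\times p}$ is a compressed copy of $X$, and $F\in\mathbb R^{m\times N}$ is a compressed copy of $Q_A$. We call $(A,X,Q_A)$ an **exact state**. There are four operations.

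- $\mathrm{Sketch}_k(\mathcal S)$ draws a fresh $\Psi$ from Lemma 1, with $D=\lceil8\nu k\log(p+1)\rceil$ and $\eta=1/(10p^2)$. It returns $(A,\Psi U,\Psi F)$.
- $\mathrm{Eliminate}(\mathcal S,B)$ returns $(A\cup B,\ U,\ (I-P)F)$, where $P$ projects onto the span of $FX_B$.
- A **detection step at level $k$** is the update
$$
b\leftarrow H_{\nu k}\Big(\big(b+U'F(y-Xb)\big)_{A^c}\Big), \tag{4}
$$
where the entries indexed by $A$ are set to zero.
- $\mathrm{Refit}_k(\mathcal S,B)$ first performs root finding: it minimizes $\|F(y-Xb)\|$ over vectors supported on $B$. It then applies $t_0$ detection steps at level $k$ and returns the result.

**Algorithm 1. Multilevel support detection and root finding (MSDAR)**

*Procedure* $\mathrm{Cycle}_k(\mathcal S)$, for $k$ a power of two. If $k=1$, steps 1 and 3 return the empty set.

1. $B_1\leftarrow\operatorname{supp}\mathrm{Cycle}_{k/2}(\mathrm{Sketch}_{k/2}(\mathcal S))$.
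2. $B\leftarrow\operatorname{supp}\mathrm{Refit}_k(\mathcal S,B_1)$.
3. $B_2\leftarrow\operatorname{supp}\mathrm{Cycle}_{k/2}(\mathrm{Sketch}_{k/2}(\mathrm{Eliminate}(\mathcal S,B)))$.
4. Return $\mathrm{Refit}_k(\mathcal S,B\cup B_2)$.

*Output:* $\hat\beta=H_s\big(\mathrm{Cycle}_{\bar s}(\mathrm{Sketch}_{\bar s}(\emptyset,X,I))\big)$.

**Remark 2.** Elimination changes $F$ but leaves $U$ alone. The response must be reduced exactly, because the eliminated coefficients may be arbitrarily large. The $p$ candidate columns are used only to approximate a gradient, so they need no reduction. This keeps the dimension $p$ out of the elimination cost.

## 3. Theoretical Properties

The first assumption is the sparse Riesz condition of Zhang and Huang (2008). The second is used only in Theorem 8. Both refer to the data before rescaling.

**Assumption 1.** There are $0<c_-\le c_+$ such that
$$
c_-\|b\|^2\le\|Xb\|^2/N\le c_+\|b\|^2\qquad\text{whenever }\|b\|_0\le150\kappa^2s .
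$$

**Assumption 2.** The errors $\varepsilon_i$ are independent and $\mathbb E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all real $t$.

**Remark 3.** The design is deterministic, and $\kappa$ need not be close to one. Assumption 1 holds with $\kappa=2$ whenever the restricted isometry constant of $X/\sqrt N$ of order $2s$ is below a small absolute constant (Needell and Tropp, 2009, Corollary 3.4).

### 3.1. Running time

**Theorem 4.** *Suppose Assumption 1 holds, and let $y\in\mathbb R^N$ be arbitrary. MSDAR uses*
$$
O(Np\log N)+\tilde O(ps+s^\omega)
$$
*operations. With probability at least $1-1/p$, its $s$-sparse output satisfies*
$$
\|y-X\hat\beta\|\le15\kappa^{3/2}\min_{\|\beta\|_0\le s}\|y-X\beta\| . \tag{5}
$$
*On this event, if $y=X\beta^*$ with $\|\beta^*\|_0\le s$, then $\hat\beta=\beta^*$.*

**Remark 5.** Assumption 1 forces $N\ge s$, so the total is $\tilde O(Np+s^\omega)$. When $N$, $p$ and $s$ are proportional, the cost falls from cubic to $\tilde O(p^\omega)$. This regime contains the decoding of real codes (Candès and Tao, 2005), where $X$ is a parity-check matrix and $\beta^*$ is the vector of corruptions. An adversary chooses the corruptions, so no bound on $R$ is available.

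**Theorem 6.** *Fix $N,p,s,c_-,c_+$ such that some design satisfies Assumption 1 with strict inequalities for $b\neq0$. Suppose a randomized algorithm uses at most $t$ operations and recovers $\beta^*$ from $(X,X\beta^*)$ with probability at least $1/2$, for every design satisfying Assumption 1 and every $s$-sparse $\beta^*$. Then a straight-line program with at most $t$ operations computes $M^{-1}z$ as a rational function of a general $s\times s$ matrix $M$ and a vector $z$.*

**Remark 7.** To our knowledge, no exponent below that of matrix multiplication is known for solving general linear systems exactly. In this sense the term $s^\omega$ is already paid by an oracle that knows the support.

### 3.2. $l_2$ error bounds

Starting from $\hat\beta$, apply $t_0$ detection steps at level $\bar s$ with the exact state $(\emptyset,X,I)$, and then apply $H_s$. Call the result $\tilde\beta$. This adds $\tilde O(Np)$ operations.

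**Theorem 8.** *Under model (1) and Assumptions 1 and 2, for every $\delta\in(0,1/2)$, with probability at least $1-2\delta-1/p$,*
$$
\|\tilde\beta-\beta^*\|\le C\kappa^2\sigma\sqrt{\frac{s\log(p/\delta)}{c_+N}} . \tag{6}
$$
*On this event, if $\beta^*$ has exactly $s$ nonzero entries and each exceeds the right side of (6) in magnitude, then $\operatorname{supp}\tilde\beta=\operatorname{supp}\beta^*$.*

**Remark 9.** For fixed $c_\pm$, this is the rate stated for SDAR and CESDAR. Neither $\sigma$ nor a bound on $\beta^*$ enters the algorithm or its running time.

## 4. Extension

We now count the $p$-dimensional vectors that must be transmitted. A master knows $y$ and has unlimited computing power. It learns about $X$ through two kinds of adaptive requests.

- A **gradient request** submits any $u\in\mathbb R^N$ and receives $X'u$.
- A **column request** submits an index $j$ and receives $x_j$.

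Suppose the rows are divided among machines in any way. A gradient request then costs one $p$-dimensional vector per machine, and only the sum of these vectors is needed. The answer to a column request has a size that does not grow with $p$. One SDAR iteration makes one gradient request and requests the columns of its active set.

The extended algorithm collects one sketch and reuses it for all small detection problems. It also checks each addition to the active set against full gradients. This confines the active set to a short list of possibilities, which justifies reusing the sketch.

**Algorithm 2. Extended MSDAR**

1. Let $k$ be the smallest power of two with $k\ge\sqrt s$. Draw $\Phi$ with $N$ columns as in $\mathrm{Sketch}_k$. Obtain $\Phi X$ by one gradient request per row. Set $A=\emptyset$.
2. Repeat the following $\lfloor s/k\rfloor+1$ times, stopping early if $|A|>s$.
   - Set $B\leftarrow\operatorname{supp}\mathrm{Cycle}_k(A,\Phi X,\Phi Q_A)$.
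   - Set $b\leftarrow\mathrm{Refit}_{\bar s}((A,X,Q_A),B)$.
   - Record the least squares fit of $y$ on $A\cup\operatorname{supp}b$.
   - Choose $r\ge k$ maximizing $|b|_{(r)}-|b|_{(r+1)}$. Add the indices of the $r$ largest magnitudes of $b$ to $A$.
3. Apply $H_s$ to the recorded fit with the smallest residual, and output the result.

Ties among least squares solutions are broken by minimum norm.

**Theorem 10.** *Suppose Assumption 1 holds, and let $y$ be arbitrary. Algorithm 2 makes $\tilde O(\sqrt s)$ gradient requests and $\tilde O(s^{3/2})$ column requests. With probability at least $1-1/p$, its output satisfies (5) with $27$ in place of $15$.*

**Theorem 11.** *Let $s\ge C$, $p\ge Cs^3(q+s)$, $N\ge Cs\log p$ and $R\ge N^2$. Consider a randomized method that makes at most $q$ column requests. Suppose it finds $\operatorname{supp}\beta^*$ from $y=X\beta^*$ with probability at least $1/2$, for every design satisfying Assumption 1 with $(c_-,c_+)=(2/3,4/3)$ and every $s$-sparse $\beta^*$ of dynamic range at most $R$. Then in the worst case it makes at least*
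$$
c\min\Big\{\sqrt s,\ \frac{\log R}{\log N}\Big\}
$$
*gradient requests.*

**Remark 12.** Without noise, $O(\kappa\log(2sR))$ exact detection steps and one least squares fit also find the support, by Lemma A.2. Take $p\ge s^5$ and $Cs\log p\le N\le p$, and allow the column budget of Theorem 10. Up to powers of $\log p$, the optimal number of gradients is then $\min\{\sqrt s,\log R\}$. Thus the factor $\log R$ in the SDAR analysis is necessary until it reaches $\sqrt s$, and can be avoided beyond that point.

## 5. Tuning parameter selection

Suppose only an upper bound $s_{\max}$ on the sparsity is known, and Assumption 1 holds at $s_{\max}$. Run MSDAR at $s_{\max}$ and at every smaller power of two. Among these outputs and the zero vector, let $\hat\beta_\lambda$ minimize
$$
l_\lambda(\beta)=\frac1{2N}\|y-X\beta\|^2+\lambda\|\beta\|_0 .
$$
The total cost is $\tilde O(Np+s_{\max}^\omega)$. For every nonzero $\beta$ with $\|\beta\|_0\le s_{\max}$, one of the runs has sparsity between $\|\beta\|_0$ and $2\|\beta\|_0$. Hence, whenever (5) holds for all runs,
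$$
l_\lambda(\hat\beta_\lambda)\le225\kappa^3\min_{\|\beta\|_0\le s_{\max}}l_\lambda(\beta)\qquad\text{for all }\lambda\ge0 .
$$

## 6. Concluding Remarks

Under the sparse Riesz condition, the dynamic range can be removed from both costs of $l_0$ regression. The running time is essentially that of reading the data and solving one linear system. The worst-case number of gradients is $\sqrt s$, up to logarithmic factors.

These statements concern exact arithmetic at unit cost, and the precision needed in floating point still grows with $R$. The logarithmic factors are not optimized, so we claim no practical gain when $R$ is moderate. Theorem 11 covers the request model of Section 4 and does not cover arbitrary messages between machines.

## Appendix A

For rescaled data, Assumption 1 and the inequality $4\nu\bar s\le150\kappa^2s$ give
$$
\kappa^{-1/2}\|a\|\le\|Q_AXa\|\le\|Xa\|\le\|a\| \tag{A.1}
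$$
whenever $a$ is supported outside $A$ and $|A|+\|a\|_0\le4\nu\bar s$. The lower bound holds because $\|Q_AXa\|$ is the minimum of $\|X(a-f)\|$ over $f$ supported on $A$.

**Proof of Lemma 1.** Pad with zeros so that $m$ is a power of two. Let $E$ be the union of $1/4$-nets of the unit spheres of the subspaces, so that $|E|\le(9e)^D$. If $\Psi$ preserves squared norms on $E$ within a factor $1\pm\zeta/2$, then (3) follows by the usual net bound for symmetric forms.

We use two published facts.

- If a matrix has restricted isometry constant at most $\zeta/8$ at an order $r\ge40\log(8|E|/\eta)$, then after its columns receive independent random signs it preserves these squared norms with probability at least $1-\eta/2$ (Krahmer and Ward, 2011, Theorem 3.1).
- A normalized sample of $C\zeta^{-2}r\max\{\log^4(2m),\log(2/\eta)\}$ rows of the Hadamard matrix has that restricted isometry property with probability at least $1-\eta/2$ (Foucart and Rauhut, 2013, Theorem 12.32).

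The resulting matrix is applied by the fast Hadamard transform. If its number of rows exceeds the original $m$, use the identity instead. ∎

Call a state **$(d,\alpha,\gamma)$-accurate** if, for every $d$-sparse $a$ and every $w$ in the span of $y$ and at most $d$ columns of $X$,
$$
e^{-\alpha}\|Q_Aw\|\le\|Fw\|\le e^\alpha\|Q_Aw\|,\qquad\|Ua\|\le e^\alpha\|Xa\|, \tag{A.2}
$$
$$
|\langle Ua,Fw\rangle-\langle Xa,Q_Aw\rangle|\le\gamma\|Xa\|\,\|Q_Aw\| . \tag{A.3}
$$
Exact states are $(d,0,0)$-accurate for every $d$. Call a state **good at level $k$** if it is $(3\nu k,\,1/4,\,1/(4\kappa))$-accurate and $|A|+3\nu k\le4\nu\bar s$.

We say that $\mathrm{Sketch}_k$ **succeeds** if (3) holds on all subspaces $\operatorname{span}(U_I,FX_J,Fy)$ with $|I|,|J|\le3\nu k$. There are at most $(p+1)^{6\nu k}$ of these, each of dimension at most $6\nu k+1$. By Lemma 1, each fresh sketch fails with conditional probability at most $1/(10p^2)$.

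**Lemma A.1.** *Let $k\le\bar s$. Start $\mathrm{Cycle}_k$ on $\mathrm{Sketch}_k$ of an exact state with $|A|+3\nu k\le4\nu\bar s$. If all sketches succeed, every call receives a state that is good at its level.*

*Proof.* Consider a $(d,\alpha,\gamma)$-accurate state with $\alpha\le1/4$. By (3), a successful sketch at a level $k'$ with $3\nu k'\le d$ gives a $(3\nu k',\ \alpha+\zeta,\ \gamma+2\zeta)$-accurate state.

Next eliminate a set $B$, and write $F_1=(I-P)F$. Let $w$ lie in the span of $y$ and at most $d-|B|$ columns. We have
$$
\|F_1w\|=\min_f\|F(w-X_Bf)\|,\qquad\|Q_{A\cup B}w\|=\min_f\|Q_A(w-X_Bf)\| .
$$
Hence (A.2) persists with the same $\alpha$.

Let $w_1=w-X_Bf$ attain the first minimum. Then $F_1w=Fw_1$ and $\|Q_Aw_1\|\le e^{2\alpha}\|Q_{A\cup B}w\|$. The vector $Q_{A\cup B}w$ is an orthogonal projection of $Q_Aw_1$. By Pythagoras,
$$
\|Q_Aw_1-Q_{A\cup B}w\|\le\sqrt{e^{4\alpha}-1}\,\|Q_{A\cup B}w\|\le3\sqrt\alpha\,\|Q_{A\cup B}w\| .
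$$
Applying (A.3) to $w_1$ shows that the new state is $(d-|B|,\ \alpha,\ e^{2\alpha}\gamma+3\sqrt\alpha)$-accurate.

A call at level $k'$ eliminates at most $\nu k'$ variables. This leaves accuracy order $2\nu k'\ge3\nu k'/2$, as its child requires. It also shows that $|A|+3\nu k'$ does not increase from parent to child.

Each state results from at most $\ell$ sketches and $\ell$ eliminations. Therefore $\alpha\le\ell\zeta\le1/4$ and
$$
\gamma\le e^{2\ell^2\zeta}\,\ell\,\big(2\zeta+3\sqrt{\ell\zeta}\big)\le\frac1{4\kappa}. \qquad ∎
$$

**Lemma A.2.** *Let $\mathcal S$ be good at level $k$, with (A.3) holding for some $\gamma\le1/(4\kappa)$. Let $b^*$ be any $k$-sparse vector supported outside $A$. Put*
$$
\rho=\|Q_A(y-Xb^*)\|,\qquad h=\max_{|J|\le3\nu k}\|X_J'Q_A(y-Xb^*)\|\le\rho .
$$

*(i) If $b$ is supported outside $A$ and $\|b\|_0\le3\nu k/2$, one detection step gives $b^+$ with*
$$
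\|b^+-b^*\|\le\Big(1-\frac1{2\kappa}\Big)\|b-b^*\|+\frac54(h+\gamma\rho).
$$

*(ii) If $B\cap A=\emptyset$ and $|B|\le3\nu k/2$, then*
$$
\|\mathrm{Refit}_k(\mathcal S,B)-b^*\|\le\theta\|Q_{A\cup B}y\|+4\kappa\rho .
$$

*Proof.* (i) Let $v$ be the vector thresholded in (4), and let $I\subseteq A^c$ be the retained set. Put $S=\operatorname{supp}b^*$ and $J=I\cup S\cup\operatorname{supp}b$, so that $|J|\le3\nu k$. By (A.3),
$$
(v-b^*)_J=(\mathrm{Id}-X_J'Q_AX_J)(b-b^*)_J+X_J'Q_A(y-Xb^*)+e,
$$
where $\|e\|\le\gamma(\rho+\|b-b^*\|)$. By (A.1), the eigenvalues of $X_J'Q_AX_J$ lie in $[1/\kappa,1]$. Hence
$$
\|(v-b^*)_J\|\le\Big(1-\frac3{4\kappa}\Big)\|b-b^*\|+h+\gamma\rho .
$$

If $S\setminus I$ is nonempty, then $|I\setminus S|\ge16\kappa^2k$. Each entry of $v$ on $S\setminus I$ is no larger in magnitude than any entry on $I\setminus S$, where $b^*$ vanishes. So in every case $\|v_{S\setminus I}\|\le\|(v-b^*)_J\|/(4\kappa)$. Therefore
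$$
\|b^+-b^*\|\le\|(v-b^*)_{I\cup S}\|+\|v_{S\setminus I}\|\le\Big(1+\frac1{4\kappa}\Big)\|(v-b^*)_J\|,
$$
and (i) follows.

(ii) By (A.2), root finding returns $b_0$ with $\|Q_A(y-Xb_0)\|\le2\|Q_{A\cup B}y\|$. By (A.1),
$$
\|b_0-b^*\|\le\sqrt\kappa\,\big(2\|Q_{A\cup B}y\|+\rho\big).
$$
By (i), the $t_0$ detection steps multiply this error by at most $\theta/(2\sqrt\kappa)$ and add at most $25\kappa\rho/8$. ∎

The next lemma is the core of the argument. Define
$$
\rho_k(A)=\min_{\|b\|_0\le k}\|Q_A(y-Xb)\| .
$$

**Lemma A.3.** *Under the conditions of Lemma A.1, a call at level $k$ with eliminated set $A$ returns a $\nu k$-sparse vector $b$, supported outside $A$, such that*
$$
\|Q_A(y-Xb)\|\le6\kappa\rho_k(A).
$$

*Proof.* We use induction on $k$. Let $b^*$ be supported outside $A$ and attain $\rho=\rho_k(A)$. Put $a=|b^*|_{(\lceil k/2\rceil)}$.

Keeping only the $\lfloor k/2\rfloor$ largest entries of $b^*$ shows that $\rho_{\lfloor k/2\rfloor}(A)\le\rho+\sqrt k\,a$. By induction, or directly if $k=1$,
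$$
\|Q_{A\cup B_1}y\|\le6\kappa(\rho+\sqrt k\,a).
$$
Let $b_1$ be the vector computed in step 2, whose support is $B$. Since $6\kappa\theta\sqrt k\le1/2$, Lemma A.2(ii) gives
$$
\|b_1-b^*\|\le\frac a2+\frac92\kappa\rho .
$$
There are two cases.

- If $a>9\kappa\rho$, this error is less than $a$. Then $B$ contains the indices of the $\lceil k/2\rceil$ largest entries of $b^*$. At most $\lfloor k/2\rfloor$ nonzero entries remain outside $B$, so $\rho_{\lfloor k/2\rfloor}(A\cup B)\le\rho$.
- If $a\le9\kappa\rho$, the error is at most $9\kappa\rho$. Then $\|Q_{A\cup B}y\|\le\|Q_A(y-Xb_1)\|\le10\kappa\rho$.

In both cases $\rho_{\lfloor k/2\rfloor}(A\cup B)\le10\kappa\rho$, a bound that no longer involves $a$. By induction, or directly if $k=1$,
$$
\|Q_{A\cup B\cup B_2}y\|\le60\kappa^2\rho .
$$
Lemma A.2(ii) now shows that the returned vector satisfies
$$
\|b-b^*\|\le(60\kappa^2\theta+4\kappa)\rho\le5\kappa\rho .
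$$
The claim follows from (A.1). ∎

**Proof of Theorem 4.** *Accuracy.* There are fewer than $4p$ sketches, so all succeed with probability at least $1-1/p$. Let $\beta$ be any $s$-sparse vector. By Lemma A.3, the top call returns $b$ with $\|y-Xb\|\le6\kappa\|y-X\beta\|$. By (A.1), and because $H_s(b)$ is a nearest $s$-sparse vector to $b$,
$$
\|\hat\beta-\beta\|\le2\|b-\beta\|\le14\kappa^{3/2}\|y-X\beta\| . \tag{A.4}
$$
This gives both (5) and exact recovery.

*Cost.* Let $\Phi$ be the first sketch. Compute $Z=\Phi X$ and $z=\Phi y$ once, in $O(Np\log N)$ operations. Every later $F$ has the form $G\Phi$, and we store only $G$.

By Lemma 1, there is $\Lambda=\tilde O(1)$, with $\Lambda\ge3\nu$, such that a state at level $k$ has at most $k\Lambda$ rows. The matrix $G$ has at most $\bar s\Lambda$ columns. Apart from its recursive calls, a call at level $k$ does the following work.

- It applies two sketches to the columns of $U$ and $G$, at cost $\tilde O(k(p+s))$.
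- It performs $2t_0$ detection steps. Each evaluates $U'G(z-Zb)$ from right to left and thresholds, at cost $\tilde O(k(p+s))$.
- It performs two root findings and one elimination. For the relevant set $B$, it forms $V=GZ_B$, inverts $V'V$, and computes either $(V'V)^{-1}V'Gz$ or $G-V(V'V)^{-1}V'G$.

In the last item, $V'V$ is positive definite by (A.1) and (A.2). It is inverted in $\tilde O(k^\omega)$ operations (Bunch and Hopcroft, 1974). If a failed sketch makes it singular, the algorithm stops. Each matrix product has one dimension at most $\bar s\Lambda$ and the other two at most $k\Lambda$. Splitting it into square blocks costs $\tilde O((\bar s/k)k^\omega)$.

There are $\bar s/k$ calls at level $k$, so that level costs $\tilde O(ps+s^2k^{\omega-2})$. Summing over the $\ell$ levels completes the proof. ∎

**Proof of Theorem 6.** Take a design that satisfies the strict inequalities. Multiply it on the left by an orthogonal matrix so that its first $s$ columns vanish below row $s$. Replace its top left $s\times s$ block by $M$. Assumption 1 still holds for all $M$ in a nonempty open set. With $y=(z',0)'$, the required output has first $s$ entries $M^{-1}z$.

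There are finitely many choices of the random bits and the outcomes of comparisons. One choice therefore produces the correct output on a set of pairs $(M,z)$ of positive Lebesgue measure. Fixing that choice gives a straight-line program with at most $t$ operations. Its outputs are rational functions that agree with $M^{-1}z$ on a set of positive measure, so they agree with it identically. ∎

**Proof of Theorem 8.** Apply Lemma A.2(i) with $A=\emptyset$, $b^*=\beta^*$ and $\gamma=0$. By (A.4), the starting error is at most $14\kappa^{3/2}\rho$. After $t_0$ steps and the final thresholding,
$$
\|\tilde\beta-\beta^*\|\le14\kappa\theta\rho+5\kappa h .
$$
Apply a sub-Gaussian union bound to the $N$ errors and to the $p$ products $x_j'\varepsilon$. Accounting for the rescaling, with probability at least $1-2\delta$,
$$
\rho\le\sigma\sqrt{\frac{2\log(2N/\delta)}{c_+}},\qquad h\le\sigma\sqrt{\frac{6\nu\bar s\log(2p/\delta)}{c_+N}} .
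$$
Since $\theta\le1/N$, this proves (6). Under the signal condition, $\tilde\beta$ is nonzero on all $s$ true indices, and it has at most $s$ nonzero entries. ∎

**Proof of Theorem 10.** The first step makes $\tilde O(k)$ gradient requests. In each repetition, $\mathrm{Cycle}_k$ makes none and $\mathrm{Refit}_{\bar s}$ makes $t_0$. Each repetition uses $\tilde O(s)$ columns. This proves the two counts.

Let $\beta^\circ$ solve (2), with residual norm $\rho$. Call $A$ a **top set** if $A=\{j:|\beta^\circ_j|>t\}$ for some $t\ge0$. There are at most $s+1$ top sets, and they do not depend on $\Phi$. Our choice of $D$ allows the family in Lemma 1 to be enlarged by this factor. Fewer than $10p$ sketches are drawn in total. Hence, with probability at least $1-1/p$, every fresh sketch succeeds and $\Phi$ succeeds on the exact states of all top sets. We work on this event.

Suppose a repetition starts from a top set $A$, as the first one does. Put $b^*=\beta^\circ_{A^c}$ and $a=|b^*|_{(k)}$. Then $\|Q_A(y-Xb^*)\|\le\rho$ and $\rho_k(A)\le\rho+\sqrt s\,a$. Lemmas A.3 and A.2(ii) give
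$$
E:=\|b-b^*\|\le6\kappa\theta\sqrt s\,a+5\kappa\rho .
$$

*Case 1: $\rho\ge\theta\sqrt s\,a$.* Then $E\le11\kappa\rho$, so the recorded fit has residual norm at most $12\kappa\rho$.

*Case 2: $\rho<\theta\sqrt s\,a$.* Then $a>0$ and $E\le11\kappa\theta\sqrt s\,a\le a/(8s)$. The gaps $|b^*|_{(r)}-|b^*|_{(r+1)}$ for $k\le r\le s$ sum to $a$, so one of them is at least $a/s$. The ordered magnitudes of $b$ and $b^*$ differ by at most $E$. The gap chosen by the algorithm is therefore at least $a/s-2E>2E$. It follows that every selected entry of $b^*$ is nonzero and is larger in magnitude than every unselected one. The new $A$ is thus a top set, and it has gained at least $k$ elements.

Case 2 can occur at most $\lfloor s/k\rfloor$ times in a row, so Case 1 is reached. The best recorded fit therefore has residual norm at most $12\kappa\rho$. Every recorded fit has at most $s+\nu\bar s$ nonzero entries. The argument for (A.4) now gives the constant $27$. ∎

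The lower bound rests on the following lemma. It shows that a few exact linear equations do not locate even one element of a large support.

**Lemma A.4.** *Take $k\ge400$ groups of $n$ coordinates. Choose one coordinate uniformly from each group, and let $v$ be uniform on the unit sphere of the chosen coordinates. Let $r\le k/400$, and let $a\in\mathbb R^r$ satisfy $\|a\|^2\le k/400$. Observe*
$$
d_i=a_iv+(I-vv')\xi_i,\qquad i=1,\dots,r,
$$
*where the $\xi_i$ are standard normal vectors, independent of each other and of $v$. For almost every such $a$, any list of at most $q'$ coordinates computed from the observations meets $\operatorname{supp}v$ with probability at most*
$$
k\big(2e^{-k/800}+\sqrt{2q'/n}\big).
$$

*Proof.* The case $r=0$ is immediate. Otherwise, arrange the observations as the rows of a matrix. Its columns outside the support are independent standard normal vectors. Its support columns form the $r\times k$ matrix
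$$
G=aw'+\Xi(I-ww'),
$$
where $w$ is uniform on the unit sphere of $\mathbb R^k$ and $\Xi$ is a standard normal matrix. The matrix $G$ is independent of the chosen positions and of the other columns.

This is the law of a standard normal matrix conditioned on $Gw=a$. By Bayes' formula, its density relative to the standard normal law is proportional to the density of $Gw$ at $a$. That density is proportional to
$$
\det(GG')^{-1/2}\big(1-a'(GG')^{-1}a\big)_+^{(k-r-2)/2}. \tag{A.5}
$$

Fix a group. Let $g$ be its support column, let $G_0$ consist of the other support columns, and put $W=G_0G_0'$. Since $G=\Xi+(a-\Xi w)w'$,
$$
\sigma_{\min}(G_0)\ge\sigma_{\min}(\Xi_0)-\|a\|-\|\Xi w\|,
$$
where $\Xi_0$ is the corresponding submatrix of $\Xi$. By standard Gaussian concentration, each of the inequalities
$$
\sigma_{\min}(\Xi_0)\ge\sqrt{k-1}-\sqrt r-\sqrt k/20,\qquad\|\Xi w\|\le\sqrt r+\sqrt k/20
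$$
fails with probability at most $e^{-k/800}$. When both hold, $W\succeq(k/4)I$.

Condition on a value of $G_0$ with $W\succeq(k/4)I$. Put
$$
\phi=a'W^{-1}a\le1/100,\qquad h=g'W^{-1}g,\qquad z=g'W^{-1}a .
$$
By (A.5) and the Sherman–Morrison formula, the conditional density of $g$ relative to $N(0,I_r)$ is proportional to
$$
\psi(g)=(1+h)^{-1/2}\Big(1+\frac{z^2}{(1+h)(1-\phi)}\Big)^{(k-r-2)/2}.
$$

Let $\mathbb E_0$ denote expectation under $g\sim N(0,I_r)$. Jensen's inequality gives
$$
\mathbb E_0\psi\ge(1+\operatorname{tr}W^{-1})^{-1/2}\ge1.01^{-1/2}.
$$
Under this law, $z$ is centered normal with variance at most $1/(25k)$. Therefore
$$
\mathbb E_0\psi^2\le\mathbb E_0e^{2kz^2}\le(1-4/25)^{-1/2}.
$$
So the normalized density has second moment at most $2$.

If $g$ were standard normal, its position in the group would be independent of the observations. The list would then contain that position with probability at most $q'/n$. By Cauchy–Schwarz, the true conditional probability is at most $\sqrt{2q'/n}$. A union bound over the groups completes the proof. ∎

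**Proof of Theorem 11.** Put
$$
L=\Big\lfloor\min\Big\{\frac{\sqrt s}{100},\ \frac{\log R}{\log N}-1\Big\}\Big\rfloor\ge1,\qquad k=\lfloor s/L\rfloor,\qquad n=\lfloor p/s\rfloor .
$$
Then $k\ge\max\{3200L,\sqrt s\}$. It suffices to show that $L-1$ gradient requests are not enough. The data in this proof are not rescaled.

*Step 1: the instance.* Let $X$ have independent standard normal entries. Take $L$ disjoint blocks of columns $X^{(1)},\dots,X^{(L)}$, each made of $k$ groups of size $n$. The remaining columns carry no signal and can be simulated freely. In block $t$, draw an independent vector $v_t$ as in Lemma A.4. Define
$$
\beta^*=\sum_{t=1}^LN^{-(t-1)}v_t,\qquad\mu_t=X^{(t)}v_t,\qquad y_t=\mu_t+y_{t+1}/N,\qquad y_{L+1}=0 .
$$
Then $y=y_1$. The $\mu_t$ are independent standard normal vectors, independent of all the $v_t$. Given these vectors, the blocks are independent, and $X^{(t)}$ has the law of
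$$
\mu_tv_t'+\Xi_t(I-v_tv_t'), \tag{A.6}
$$
where $\Xi_t$ is a standard normal matrix.

For $N\ge Cs\log p$, the matrix $X/\sqrt N$ has restricted isometry constant at most $1/3$ at order $600s$ with probability at least $0.99$ (Baraniuk et al., 2008). A given support entry of $v_t$ is smaller than $x$ in magnitude with probability at most $x\sqrt k$. So with probability at least $0.99$, the dynamic range is at most $100s^{3/2}N^{L-1}\le R$. The method therefore succeeds on this random instance with probability at least $0.49$.

*Step 2: reduction to a game.* Enforce the request budgets on all inputs. By orthogonalizing and padding, assume there are exactly $L-1$ gradient requests $u_1,\dots,u_{L-1}$, and that they are orthonormal. Let the method finish by requesting the at most $s$ columns that it outputs.

Call a column request **early** if it hits $\operatorname{supp}v_t$ when fewer than $t$ gradient requests have been made. A successful run makes an early request in block $L$.

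Consider the following game, in which a player starts with $y_1$. In round $i=1,\dots,L$, the player names a list of at most $q+s$ columns of block $i$. If $i<L$, it also names a unit vector $u_i$ orthogonal to the previous ones. It then receives $v_i$, $y_{i+1}$ and, for every $t>i$,
$$
d_{i,t}=a_{i,t}v_t+(I-v_tv_t')\xi_{i,t},\qquad a_{i,t}=\langle u_i,\mu_t\rangle .
$$
Here the $\xi_{i,t}$ are fresh standard normal vectors. The player wins if, for some $i$, its $i$-th list meets $\operatorname{supp}v_i$.

The player can simulate the method as follows.

- Its $i$-th list consists of all columns of block $i$ requested so far.
- On receiving $v_i$ and $y_{i+1}$, it knows $\mu_i$. Unless it has already won, it samples all of block $i$ from (A.6), conditionally on its earlier answers. It uses this sample for the $i$-th gradient request and all later requests.
- In a block not yet sampled, it answers a new column request by a vector whose components along the previous $u_j$ agree with its earlier answers. The remaining components are fresh standard normal variables.
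- In such a block, it answers a gradient request with $d_{i,t}$. For columns already requested, it substitutes the inner products determined by its earlier answers.

In (A.6), the columns outside the support are standard normal and independent of the support columns. By this fact and rotation invariance, the simulation has the correct law up to the moment when the first early request is made. That request puts a support column on a list. Hence the player wins with probability at least $0.49$.

*Step 3: removing adaptivity.* Regard the game as a function of $y_1,\dots,y_L$, with $\mu_t=y_t-y_{t+1}/N$, and of variables independent of them. The Kullback–Leibler divergence of $(y_1,\dots,y_L)$ from independent standard normal vectors is
$$
\sum_t\frac{\mathbb E\|y_{t+1}\|^2}{2N^2}\le\frac LN .
$$
By Pinsker's inequality, we may take the $y_t$ to be independent standard normal vectors. This changes the winning probability by at most $\sqrt{L/(2N)}$.

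When $u_i$ is chosen, the vectors $y_t$ with $t>i$ have affected the game only through their components along $u_1,\dots,u_{i-1}$. Thus the numbers $e_{i,t}=\langle u_i,y_t\rangle$, $t>i$, are fresh independent standard normal variables. The component of $y_{i+1}$ orthogonal to $u_1,\dots,u_i$ is also fresh.

We can therefore draw all the $e_{i,t}$ in advance, together with independent standard normal vectors whose projections supply those orthogonal components. These variables are independent of the $v_t$ and the $\xi_{i,t}$. With $e_{i,L+1}=0$, we have
$$
a_{i,t}=e_{i,t}-e_{i,t+1}/N .
$$

*Step 4: conclusion.* Fix $t$. Condition on all the independent variables above, and on the player's randomness, except for $v_t$ and $(\xi_{i,t})_{i<t}$. The vector $a=(a_{i,t})_{i<t}$ is now fixed, and the $t$-th list is a function of $d_{1,t},\dots,d_{t-1,t}$. This is the setting of Lemma A.4.

Before conditioning, $a$ has fewer than $k/3200$ entries, which are independent centered normal variables of variance at most $2$. Hence $\|a\|^2\le k/400$ except with probability $e^{-k/6400}$. Summing over $t$ and using $Lk\le s$, the winning probability is at most
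$$
\sqrt{\frac L{2N}}+3s\,e^{-\sqrt s/6400}+s\sqrt{\frac{2(q+s)}{n}} .
$$
For $C$ large enough, this is less than $1/4$, which contradicts Step 2. ∎

## References

Ailon, N., Chazelle, B., 2009. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R., 2025. More asymmetry yields faster matrix multiplication. *SODA*.

Baraniuk, R., Davenport, M., DeVore, R., Wakin, M., 2008. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.

Blumensath, T., Davies, M.E., 2009. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.

Bouchot, J.-L., Foucart, S., Hitczenko, P., 2016. Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.* 41.

Bunch, J.R., Hopcroft, J.E., 1974. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* 28.

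Candès, E.J., Tao, T., 2005. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.

Chen, Z., Li, J., Tian, K., Zhu, Y., 2026. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Do Ba, K., Indyk, P., Price, E., Woodruff, D.P., 2010. Lower bounds for sparse recovery. *SODA*.

Foucart, S., 2011. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49.

Foucart, S., Rauhut, H., 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gong, C., Yang, H., 2025. Communication-efficient $l_0$ penalized least square. arXiv:2504.00722.

Huang, J., Jiao, Y., Liu, Y., Lu, X., 2018. A constructive approach to $L_0$ penalized regression. *J. Mach. Learn. Res.* 19.

Jain, P., Tewari, A., Kar, P., 2014. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Jordan, M.I., Lee, J.D., Yang, Y., 2019. Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

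Kelner, J., Li, J., Liu, A., Sidford, A., Tian, K., 2023. Semi-random sparse recovery in nearly-linear time. *COLT*.

Krahmer, F., Ward, R., 2011. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.* 43.

Needell, D., Tropp, J.A., 2009. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* 26.

Nguyen, N., Needell, D., Woolf, T., 2017. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Trans. Inform. Theory* 63.

Sarlós, T., 2006. Improved approximation algorithms for large matrices via random projections. *FOCS*.

Simchowitz, M., El Alaoui, A., Recht, B., 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Storjohann, A., Yang, S., 2015. A relaxed algorithm for online matrix inversion. *ISSAC*.

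Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* 58.

Wang, J., Kolar, M., Srebro, N., Zhang, T., 2017. Efficient distributed learning with sparsity. *ICML*.

Zhang, C.-H., Huang, J., 2008. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36.

Zhang, T., 2011. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57.
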